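# JOINT ASYMPTOTIC DISTRIBUTION OF THE ESTIMATED REGRESSION FUNCTION WHEN THE DIMENSION GROWS

Claude

*Autonomous unpublished manuscript*

We find the joint limiting distribution of the Gaussian-kernel Nadaraya–Watson estimate at finitely many separated points in the bulk of the design, when the dimension $d$ grows with $n$. The design density may be any log-concave density whose logarithm has bounded Hessian, provided that it is strongly log-concave or that $(\log n)/d^{1/2}\to\infty$. The regression function is bounded and Lipschitz. The estimates are asymptotically independent, and a single index $\alpha$ at each point decides the limit: it is normal if $\alpha\ge2$, $\alpha$-stable if $1\le\alpha<2$, and a Poisson–Dirichlet average if $0<\alpha<1$. We also consider locally smooth models with nonvanishing second order bias, bandwidths at most $d^{-3}$, and $d^2/\log n\to\lambda\in(0,\infty)$. A consistent estimate with a normal limit centered at the regression function is then obtainable if $\lambda<8/\log(4/e)$, and is not if $\lambda>8/\log(4/e)$.

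## 1. Introduction and summary

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has density $g$ on $R^d$, and put $m(x)=E[Y\mid X=x]$. With the Gaussian kernel $k(u)=\exp(-|u|^2/2)$ and bandwidth $a=a_n$, the estimate of Nadaraya [9] and Watson [13] is

$$m_n(x)=\sum_{i=1}^nY_i\,k((x-X_i)/a)\Big/\sum_{i=1}^nk((x-X_i)/a).$$

For $d=1$, Schuster [12] showed that the errors $m_n(x_s)-m(x_s)$ at distinct points, suitably scaled, are asymptotically independent and normal with mean zero. Normal limits are now known for very general designs on a fixed space; see [11]. When $d$ is large, however, each kernel weight is a product of many factors, and a few observations may account for all the fluctuation of both sums. We ask when Schuster's theorem survives, what replaces it otherwise, and up to what dimension the limit can be centered at $m$.

The closest work is that of Biroli and Mézard [2] on kernel density estimates at one point, with $\log n$ proportional to $d$. By comparison with the random energy model they found a normal regime, a stable regime, and a regime dominated by a few observations. Their analysis starts from a large deviation hypothesis on the design and is carried out explicitly for Gaussian data. The three regimes are known rigorously for the random energy model [3] and for sums of exponentials of variables with a prescribed regular tail [1]. Zavatone-Veth and Pehlevan [15] used the same comparison to compute the leading term of $m_n(x)$ for data on a sphere. For the closely related softmax attention, Bruno et al. [5] obtain limit laws at one query on a sphere of fixed dimension, and Yang [14] obtains error rates for Gaussian data.

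Theorem 1 establishes the three regimes for the regression estimate, jointly at several points, for a large class of log-concave designs. The coordinates of $X$ need not be independent, no symmetry is required, and no large deviation hypothesis is made. For strongly log-concave designs, $n$ and $d$ may tend to infinity at unrelated speeds. The diagonal form of Schuster's limit persists in every regime, while normality holds exactly when the bandwidth is asymptotically at least an explicit critical value.

The centering in Theorem 1 is a smoothed value of $m$. Theorem 2 concerns centering at $m(x)$ itself, for smooth designs that need not be log-concave. A small bandwidth is needed to remove the bias and a large one to obtain normality. Under the conditions stated there, the two demands become incompatible when $d$ passes about $4.55(\log n)^{1/2}$. Beyond that dimension the bias can still be removed, but the limit is then stable.

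Once the tail of the kernel weight is known, the limit at one point follows from a classical truncation argument, as in [8] and [1]. Our work lies in obtaining that tail without computing it, from two-sided bounds on the second derivative of the logarithm of a small ball probability, and in proving independence by an estimate on spheres.

## 2. Statement of the theorems

Throughout, $n\to\infty$ and $d=d_n\to\infty$. The functions $g,m,\sigma$, the bandwidth and the points $x_1,\dots,x_q$ may vary with $n$. The constant $M\ge1$, the number $q$ and the law of $\varepsilon$ do not. We use the following conditions.

(i) $g=e^{-V}$, where $V$ is twice continuously differentiable and $0\le\nabla^2V\le MI$ on $R^d$.

(ii) Either $\nabla^2V\ge I/M$ for all $n$, or $(\log n)/d^{1/2}\to\infty$.

(iii) $Y=m(X)+\sigma(X)\varepsilon$, where $\varepsilon$ is independent of $X$, $E\varepsilon=0$, $E\varepsilon^2=1$ and $E|\varepsilon|^3<\infty$. The functions $m$ and $\sigma$ are $M$-Lipschitz, $|m|\le M$, and $1/M\le\sigma\le M$.

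(iv) $E|X-x_s|^2\le Md$ for each $s$, and $|x_s-x_t|/(a+a^2)\to\infty$ for $s\ne t$.

Condition (i) holds, for example, for the convolution of any log-concave law with $N(0,I/M)$.

Fix a point $x$. Let $F(r)=P(|X-x|\le r)$, and define $r_n$ by $F(r_n)=1/n$, so that $r_n$ is the typical distance from $x$ to the nearest observation. Put

$$\alpha_n=\frac{a^2F'(r_n)}{r_nF(r_n)},\qquad W=\exp\Big\{\frac{r_n^2-|X-x|^2}{2a^2}\Big\}.\tag{1}$$

Then $m_n(x)=\sum W_iY_i/\sum W_i$. Since $\alpha_n$ is proportional to $a^2$, it takes every positive value as the bandwidth varies. Writing $E[\xi;A]$ for $E[\xi1_A]$, define

$$b_n=nE[W;W\le1],\qquad \mu_n=nE[WY;W\le1]/b_n,\qquad s_n^2=nE[W^2(Y-\mu_n)^2;W\le1].$$

We say that $x$ has *index* $\alpha\in(0,\infty]$ if $\alpha_n\to\alpha$, if $\mu_n$ tends to a limit $\mu$, and if the law of $Y$ given $|X-x|\le r_n$ tends weakly to a law $Q$. The last two requirements can always be met along a subsequence, and they play no part when $\alpha\ge2$.

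Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. Independently, let $\eta_1,\eta_2,\dots$ be a sample from $Q$. Define $Z_n(x)$ and $Z(x)$ as follows.

If $2\le\alpha\le\infty$, then $Z_n(x)=b_n(m_n(x)-\mu_n)/s_n$, and $Z(x)$ is standard normal.

If $1\le\alpha<2$, then $Z_n(x)=b_n(m_n(x)-\mu_n)$, and

$$Z(x)=\lim_{K\to\infty}\Big\{\sum_{\Gamma_j\le K}\Gamma_j^{-1/\alpha}(\eta_j-\mu)-(E\eta_1-\mu)\int_1^Ku^{-1/\alpha}\,du\Big\}.\tag{2}$$

If $0<\alpha<1$, then $Z_n(x)=m_n(x)$, and

$$Z(x)=\sum_j\Gamma_j^{-1/\alpha}\eta_j\Big/\sum_j\Gamma_j^{-1/\alpha}.\tag{3}$$

By (iii), $Q$ has variance at least $M^{-2}$. Thus (2) is a nondegenerate stable law of index $\alpha$, and (3) is a nondegenerate average with Poisson–Dirichlet weights.

**THEOREM 1.** *Suppose (i)–(iv) hold and each of $x_1,\dots,x_q$ has an index; the indices may differ. Then $(Z_n(x_1),\dots,Z_n(x_q))$ converges in distribution to a vector of independent variables distributed as $Z(x_1),\dots,Z(x_q)$.*

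*At a point with $\alpha>1$, the restriction $W\le1$ may be dropped from $b_n$ and $\mu_n$, provided that the integral in (2) is started at $0$. If $\alpha>2$, it may be dropped from $s_n$ as well.*

For $\alpha>2$ we thus have the classical normalization, centered at the smoothed value $\bar m(x)=E[WY]/EW$. By convergence of types, at a point of index $\alpha$ there are constants $A_n\to\infty$ and $c_n$ for which $A_n(m_n(x)-c_n)$ is asymptotically standard normal if and only if $\alpha\ge2$.

The separation in (iv) cannot be weakened in general. If $g$ is standard normal, $m=0$ and $\sigma=1$, the numerators at $x_1$ and $x_2$ have correlation $\exp\{-|x_1-x_2|^2/(2a^2(a^2+2))\}$. On the other hand, (7) below shows that $a^2=o(d^{1/2})$ when some index is finite. Distances of order $d^{1/2}$ then suffice.

For the second theorem we replace (i), (ii) and (iv) by local conditions at one point $x$.

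(v) $X$ has a density $g$. On the unit ball about $x$ we have $g=e^{-V}$, with $V$ twice continuously differentiable and $\|\nabla^2V\|\le M$. Also $|V(x)|\le Md$ and $|\nabla V(x)|\le Md^{1/2}$.

(vi) On that ball, $m$ has continuous second and third derivatives, bounded by $M$ along every unit direction. The number $B=\tfrac12\Delta m(x)-\nabla m(x)\cdot\nabla V(x)$ satisfies $|B|\ge1/M$.

Let

$$J(\alpha)=\tfrac12(\log\alpha-1+1/\alpha)\quad(1\le\alpha\le2),\qquad J(\alpha)=\tfrac14\log(2\alpha/e)\quad(\alpha\ge2).$$

This function increases continuously from $0$ to $\infty$.

**THEOREM 2.** *Suppose (iii), (v) and (vi) hold, $d^2/\log n\to\lambda\in(0,\infty)$, and $a\le d^{-3}$. Define $\alpha^*>1$ by $J(\alpha^*)=2/\lambda$. In (a) and (b), assume that $2\pi e\,a^2(ng(x))^{2/d}\to\alpha$.*

*(a) If $1<\alpha<\alpha^*$, there are constants $A_n=\exp\{d(J(\alpha)+o(1))\}$ such that $A_n(m_n(x)-m(x))$ converges in distribution. The limit is standard normal if $\alpha\ge2$. If $\alpha<2$ it is the stable variable $\sum_j\Gamma_j^{-1/\alpha}\varepsilon_j$, where the $\varepsilon_j$ are independent copies of $\varepsilon$, independent of the $\Gamma_j$.*

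*(b) If $\alpha^*<\alpha\le\infty$, then $(m_n(x)-m(x))/(a^2B)\to1$ in probability.*

*(c) Let $\lambda^*=8/\log(4/e)=20.70\ldots$. If $\lambda<\lambda^*$, there are bandwidths $a\le d^{-3}$ and constants $A_n\to\infty$ for which $A_n(m_n(x)-m(x))$ is asymptotically standard normal. If $\lambda>\lambda^*$, there are none.*

The bound $a\le d^{-3}$ keeps the bias in the range of its Taylor expansion. The bandwidths in (a) are exponentially small in $d$ and satisfy it easily. We make no assertion at $\lambda=\lambda^*$.

## 3. Proof of Theorem 1

We write $C$ for constants not depending on $n$. The first four lemmas concern one point $x$. Put

$$L=\log F,\qquad H(r)=d/r^2+M,$$

and let $\nu_r$ be the law of $(X-x)/r$ given $|X-x|\le r$.

**LEMMA 1.** *Under (i), for every $x$ and $0<r<r'$,*

$$-H(r)\le L''(r)\le0,\tag{4}$$

$$rL'(r)\ge d-Mr^2,\tag{5}$$

$$\|\nu_r-\nu_{r'}\|_{TV}\le(r'-r)H(r)^{1/2}.\tag{6}$$

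*If also (ii) holds and $E|X-x|^2\le Md$, then*

$$r_n=O(d^{1/2}),\qquad L'(r_n)\to\infty,\qquad H(r_n)/L'(r_n)^2\to0.\tag{7}$$

**PROOF.** The function $g(y)1\{|y-x|\le r\}$ is log-concave in $(y,r)$. By Prékopa's theorem [10], marginals of log-concave functions are log-concave. Hence $L''\le0$.

For the opposite bound, write

$$F(r)=r^d\int_{|z|\le1}e^{-V(x+rz)}\,dz.$$

Let $\xi=z\cdot\nabla V(x+rz)$, and let $E_r$ and $\mathrm{Var}_r$ refer to $\nu_r$. Differentiating under the integral, in the manner of [4], gives

$$L'(r)=d/r-E_r\xi,\qquad L''(r)=-d/r^2-E_r[z^t\nabla^2V(x+rz)z]+\mathrm{Var}_r\,\xi .$$

The second identity gives $L''\ge-H$. Combined with $L''\le0$, it also gives $\mathrm{Var}_r\,\xi\le H(r)$. The derivative in $r$ of the density of $\nu_r$ is $-(\xi-E_r\xi)$ times that density, so its $L^1$ norm is at most $H(r)^{1/2}$. As $H$ decreases, (6) follows.

By Taylor's formula, $r\xi\le V(x+rz)-V(x)+Mr^2/2$. Since $V$ and $e^{-V}$ are oppositely ordered, $E_rV(x+rz)$ is at most the uniform average of $V(x+rz)$ over $|z|\le1$. That average is at most $V(x)+Mr^2/2$, because the linear term integrates to zero. Thus $rE_r\xi\le Mr^2$, which is (5).

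Let $\rho$ be the median of $|X-x|$. For $n\ge3$ we have $r_n<\rho\le(2Md)^{1/2}$, and concavity gives

$$L'(r_n)\ge\frac{\log(n/2)}{\rho-r_n}.$$

This tends to infinity if $(\log n)/d^{1/2}\to\infty$. If instead $\nabla^2V\ge I/M$, every 1-Lipschitz function $f$ satisfies $P(f(X)-Ef(X)\ge u)\le e^{-u^2/2M}$ ([7], Chapter 5). Taking $f(y)=\pm|y-x|$ gives $\rho-r_n\le C(\log n)^{1/2}$, and again $L'(r_n)\to\infty$.

Finally, if $Mr_n^2\le d/2$, then (5) gives $H(r_n)/L'(r_n)^2\le6/d$. Otherwise $H(r_n)\le3M$. In both cases the ratio tends to zero. ∎

The variable $U=nF(|X-x|)$ is uniform on $(0,n)$. Let $r(u)$ be the smallest solution of $nF(r)=u$. Then, almost surely, $W=w_n(U)$, where

$$w_n(u)=\exp\{(r_n^2-r(u)^2)/2a^2\}.$$

This function is decreasing, and $w_n(1)=1$.

**LEMMA 2.** *Suppose (i)–(iii) hold, $E|X-x|^2\le Md$, and $x$ has an index. Then*

$$\alpha_n\log w_n(u)\to-\log u\quad\text{for each fixed }u>0,\tag{8}$$

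$$w_n(u)\le(u/2)^{-1/\alpha_n}\quad\text{for all }0<u<n,\tag{9}$$

$$\text{the law of }Y\text{ given }U\le u\text{ tends to }Q\text{ for each fixed }u>0.\tag{10}$$

*Moreover $r(u)/r_n\to1$ for each fixed $u$.*

**PROOF.** Write $\ell=L'(r_n)$. By (1),

$$-\alpha_n\log w_n(u)=\ell\,(r(u)^2-r_n^2)/2r_n.\tag{11}$$

The right side is at least $\ell(r(u)-r_n)$. By concavity this is at least $L(r(u))-L(r_n)=\log u$, which proves (9).

Since $d/r_n^2\le H(r_n)$, (7) implies $\ell r_n\to\infty$. For fixed $t$ the radius $r_n+t/\ell$ is therefore $(1+o(1))r_n$, and (4) and (7) give

$$L(r_n+t/\ell)-L(r_n)=t+O(H(r_n)/\ell^2)=t+o(1).$$

As $L$ increases, it follows that $r(u)=r_n+(\log u+o(1))/\ell$. Hence $r(u)/r_n\to1$, and (11) gives (8).

By (6) and (7), $\|\nu_{r(u)}-\nu_{r_n}\|_{TV}\to0$ and $|r(u)-r_n|\to0$. The laws of $X$ given $U\le u$ and given $U\le1$ can thus be coupled so that the distance between the two points tends to zero in probability. Since $m$ and $\sigma$ are Lipschitz, (10) follows. ∎

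The next lemma does not use log-concavity, and will serve for both theorems.

**LEMMA 3.** *Suppose $X$ has a density, (iii) holds, and $\mu_n\to\mu$. Suppose (8)–(10) hold for some numbers $\alpha_n\to\alpha\in(0,\infty]$. Then $Z_n(x)$ converges in distribution to $Z(x)$, and the second paragraph of Theorem 1 holds at $x$.*

**PROOF.** Put $v_n^2=nE[W^2;W\le1]$, so that

$$b_n=\int_1^nw_n(u)\,du,\qquad v_n^2=\int_1^nw_n(u)^2\,du\le b_n.$$

By (iii), $|\mu_n|\le M$, $E[|Y|^3\mid X]\le C$ and $v_n/C\le s_n\le Cv_n$.

By (8) and monotonicity, $w_n(u)\to u^{-1/\alpha}$ uniformly on compact subsets of $(0,\infty)$, with $1/\infty=0$. Fatou's lemma shows that $\liminf v_n>0$, that $b_n\to\infty$ if $\alpha\ge1$, and that $v_n\to\infty$ if $\alpha\ge2$. If $\alpha<2$, then $v_n=O(1)$ by (9).

The expected number of $U_i$ below $u$ is $u$. Together with (9), this gives

$$\sum W_i(1+|Y_i|)1\{W_i>1\}=O_P(1).\tag{12}$$

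The sum $\sum W_i1\{W_i\le1\}$ has mean $b_n$ and variance at most $b_n$. Hence, when $\alpha\ge1$, we have $\sum W_i/b_n\to1$ in probability, and

$$b_n(m_n(x)-\mu_n)=(1+o_P(1))\sum W_i(Y_i-\mu_n).\tag{13}$$

*The case $\alpha\ge2$.* The variables $W_i(Y_i-\mu_n)1\{W_i\le1\}/s_n$ have mean zero, and their variances add to one. Their third absolute moments add to at most $Cv_n^2/s_n^3\to0$. Lyapunov's theorem, (12) and (13) give the normal limit.

*The case $1\le\alpha<2$.* Fix $K>1$. By (10), the measure $nP((U,Y)\in\cdot)$ on $(0,K]\times R$ tends weakly to $du\times Q$. The points $(U_i,Y_i)$ with $U_i\le K$ therefore converge in distribution to the points $(\Gamma_j,\eta_j)$ with $\Gamma_j\le K$. So the corresponding part of the sum in (13) converges to the finite sum in (2).

By the definition of $\mu_n$, the remaining part has mean

$$-nE[W(Y-\mu_n);1<U\le K]\to-(E\eta_1-\mu)\int_1^Ku^{-1/\alpha}\,du,$$

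where uniform integrability comes from (iii). By (9), its variance is at most $C\int_K^\infty(u/2)^{-2/\alpha_n}du$. This tends to zero as $K\to\infty$, uniformly for large $n$. Letting $n\to\infty$ and then $K\to\infty$ gives (2).

*The case $\alpha<1$.* The same Poisson limit applies to the part of $\sum(W_i,W_iY_i)$ with $U_i\le K$. The remaining part has expected norm at most $C\int_K^\infty(u/2)^{-1/\alpha_n}du$. The pair thus converges to $\sum\Gamma_j^{-1/\alpha}(1,\eta_j)$, and (3) follows.

*Removal of the restriction.* If $\alpha>1$, then (9) gives $\int_0^1w_n=O(1)$. Hence $nEW=b_n+O(1)$, and

$$nEW\cdot(\bar m(x)-\mu_n)=nE[W(Y-\mu_n);W>1]=O(1).$$

For $\alpha\ge2$ this is negligible against $s_n$. For $\alpha<2$ it converges to $(E\eta_1-\mu)\int_0^1u^{-1/\alpha}du$, by (8)–(10). In either case $\bar m(x)-\mu_n\to0$. If $\alpha>2$, then also $\int_0^1w_n^2=O(1)$, so that $nE[W^2(Y-\bar m(x))^2]=(1+o(1))s_n^2$. ∎

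We turn to independence. A *slab of width $h$* is a set $\{y:c\le e\cdot y\le c+h\}$ with $|e|=1$. We shall use the following bound twice. If $p$ is a probability density on the line and $(\log p)''\ge-G$ within distance $G^{-1/2}$ of $z$, then

$$p(z)\le G^{1/2}.\tag{14}$$

To see this, integrate $p(z+u)+p(z-u)\ge2p(z)e^{-Gu^2/2}$ over $0\le u\le G^{-1/2}$.

**LEMMA 4.** *Suppose (i) holds and $E|X-x|^2\le Md$. For each $R$ there are $C,\theta>0$, depending only on $R$ and $M$, such that for all large $d$, all $0<r\le Rd^{1/2}$ and every slab $S$ of width $h$,*

$$P(X\in S\mid|X-x|=r)\le Chd^{1/2}/r+2e^{-\theta d}.$$

**PROOF.** Integration by parts gives $E\nabla V(X)=0$, so $|\nabla V(x)|\le ME|X-x|$. Thus $|\nabla V|\le Cd^{1/2}$ on the sphere in question.

Let $e$ be the unit normal of $S$, and write

$$X-x=y(\varphi)=r(e\cos\varphi+e'\sin\varphi),$$

where $0\le\varphi\le\pi$ and $e'$ is a unit vector orthogonal to $e$. Given $r$ and $e'$, the density $p$ of $\varphi$ satisfies

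$$\log p(\varphi)=(d-2)\log\sin\varphi-V(x+y(\varphi))+\text{const}.$$

Since $|y'|=|y''|=r\le Rd^{1/2}$, the first two derivatives of $V(x+y(\varphi))$ are bounded by $C_0d$, for a constant $C_0$.

Choose $\theta\in(0,\pi/6)$ with $\cot3\theta\ge2(C_0+1)$. For $d\ge4$ we have $(\log p)'\ge d$ on $(0,3\theta]$. Hence $p(\varphi+\theta)\ge e^{\theta d}p(\varphi)$ for $\varphi\le2\theta$, and so $P(\varphi\le2\theta)\le e^{-\theta d}$. The same bound holds for $\varphi\ge\pi-2\theta$.

On $[\theta,\pi-\theta]$ we have $(\log p)''\ge-Cd$. By (14), $p\le Cd^{1/2}$ on $[2\theta,\pi-2\theta]$ for large $d$. Within this interval, the condition $X\in S$ confines $\varphi$ to an interval of length at most $h/(r\sin2\theta)$. Averaging over $e'$ proves the lemma. ∎

Denote by $W^s,U^s,v^s$ the quantities $W,U,v_n$ at the point $x_s$, and put $\omega^s=\min(W^s,1)/v^s$. Since $v^s$ is bounded away from zero,

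$$nE(\omega^s)^2=1+(v^s)^{-2}\le C.\tag{15}$$

**LEMMA 5.** *Under the conditions of Theorem 1, $nE[\omega^s\omega^t]\to0$ for $s\ne t$.*

**PROOF.** Fix $\delta\in(0,1)$ and $K>0$. By (15) and Schwarz's inequality, the event $\min(U^s,U^t)<\delta$ contributes at most $C\delta^{1/2}$. Off this event, (9) gives $\omega^j\le W^j/v^j\le C_\delta\,\omega^j$ for $j=s,t$.

The difference $\log(W^s/v^s)-\log(W^t/v^t)$ equals $X\cdot(x_s-x_t)/a^2$ plus a constant. It therefore exceeds $K$ in absolute value unless $X$ lies in a slab $S$ of width $h=2Ka^2/|x_s-x_t|$. By (iv),

$$h(1+1/a)\to0.\tag{16}$$

When $\min(U^s,U^t)\ge\delta$ and $X\notin S$, we have $\omega^s\omega^t\le C_\delta e^{-K}\{(\omega^s)^2+(\omega^t)^2\}$. This part contributes at most $CC_\delta e^{-K}$. By Schwarz's inequality, the lemma will follow on letting $K\to\infty$ and then $\delta\to0$, once we show that

$$nE[(\omega^s)^2;\,U^s\ge\delta,\,X\in S]\to0.\tag{17}$$

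Suppose first that the index of $x_s$ exceeds $2$. Then $(\omega^s)^2\le(W^s/v^s)^2$, and $nE(W^s/v^s)^2\le C$ by (9). Consider the probability density proportional to $(W^s)^2g$. Along every line, its logarithm has second derivative at least $-(M+2/a^2)$. Applying (14) on each line normal to $S$, we find that this density gives $S$ mass at most $h(M+2/a^2)^{1/2}$. Now (16) gives (17).

Suppose next that the index is at most $2$. Put $r=|X-x_s|$, and note that $\omega^s$ is a nonincreasing function of $r$. Hence

$$nE[(\omega^s)^2;r>Rd^{1/2}]\le nE(\omega^s)^2\cdot P(r>Rd^{1/2})\le C/R^2.$$

On $\{U^s\ge\delta\}$ we have $r\ge r_n/2$ for large $n$, by Lemma 2. By (1) and (5), $d/r_n^2\le\alpha_n/a^2+M$. Thus $d^{1/2}/r\le C(1+1/a)$ on this event. Lemma 4 and (16) show that $P(X\in S\mid r)\to0$, uniformly over these radii up to $Rd^{1/2}$. The upper limit of (17) is therefore at most $C/R^2$, and $R$ is arbitrary. ∎

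It remains to combine the lemmas. At the point $x_s$, let $\zeta^s$ be

$$W(Y-\mu_n)1\{W\le1\}/s_n,\qquad W(Y-\mu_n),\qquad\text{or}\qquad(W,WY),$$

according as $\alpha\ge2$, $1\le\alpha<2$ or $\alpha<1$. Lemma 2 and the proof of Lemma 3 show that $\sum_i\zeta^s_i$ converges in distribution. They also show that $Z_n(x_s)$ equals this sum up to $o_P(1)$ in the first two cases, and is the ratio of its coordinates in the third. Since $v^s$ is bounded when $\alpha<2$, in all three cases

$$\min(|\zeta^s|,1)\le C(1+|Y|)\,\omega^s.\tag{18}$$

Fix $\tau_1,\dots,\tau_q$ and put $z_s=\exp(i\tau_s\cdot\zeta^s)$. For characteristic functions $\phi_n$, the powers $\phi_n^n$ have a continuous limit if and only if $n(\phi_n-1)$ has a continuous limit $\psi$, and the former limit is then $e^\psi$ ([6], Section XVII.1). Hence $nE(z_s-1)\to\psi_s$, where $e^{\psi_s}$ is the limiting characteristic function of $\sum_i\zeta_i^s$ at $\tau_s$.

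Since $|z_s|=1$, induction on $q$ gives

$$\Big|\prod_sz_s-1-\sum_s(z_s-1)\Big|\le\sum_{s<t}|z_s-1|\,|z_t-1|.$$

By (18), (iii) and Lemma 5, the right side has expectation $o(1/n)$. Therefore $(E\prod_sz_s)^n\to\prod_se^{\psi_s}$. The $q$ sums converge jointly to independent limits, and Theorem 1 is proved. ∎

## 4. Proof of Theorem 2

We first check that the usual expansions hold uniformly in the dimension.

**LEMMA 6.** *Under (iii), (v) and (vi), uniformly for $a\le d^{-3}$,*

$$Ek((x-X)/a)=(1+o(1))g(x)(2\pi a^2)^{d/2},\qquad\bar m(x)-m(x)=(1+o(1))a^2B.$$

**PROOF.** For $|y|\le1/d$, condition (v) gives

$$g(x+y)/g(x)=1-y\cdot\nabla V(x)+O(d|y|^2)=1+O(d^{-1/2}).\tag{19}$$

By (vi), the product of this ratio with $m(x+y)-m(x)$ is

$$y\cdot\nabla m(x)+\tfrac12y^t\nabla^2m(x)y-(y\cdot\nabla m(x))(y\cdot\nabla V(x))+O(d|y|^3).$$

Integrate over $|y|\le1/d$ against the $N(0,a^2I)$ law. This ball carries all but a fraction $o(1)$ of the mass and of the second moment of that law. By symmetry the linear term vanishes, and the quadratic terms give $(1+o(1))a^2B$. The remainder is $O(a^3d^{5/2})=o(a^2)$.

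Outside the ball, the kernel is at most $\exp\{-1/(2a^2d^2)\}\le\exp\{-d/(2a)\}$. This is $o(a^3g(x)(2\pi a^2)^{d/2})$, since $g(x)\ge e^{-Md}$. As $m$ is bounded and $|B|\ge1/M$, both formulas follow. ∎

We next verify the hypotheses of Lemma 3. By (19), for $r\le1/d$ the probability $F(r)$ is $(1+o(1))g(x)$ times the volume of a ball of radius $r$. Stirling's formula gives

$$r_n^2=(1+o(1))\frac d{2\pi e}(ng(x))^{-2/d}=\exp\{-d(2/\lambda+o(1))\}.\tag{20}$$

In this section we take $\alpha_n=da^2/r_n^2$. By (20), $\alpha_n=(1+o(1))2\pi e\,a^2(ng(x))^{2/d}$. We have

$$-\alpha_n\log w_n(u)=\tfrac d2\big(r(u)^2/r_n^2-1\big).\tag{21}$$

If $r(u)\le1/d$, then $u=(1+o(1))(r(u)/r_n)^d$, uniformly in $u$. This proves (8). It also proves (9) for such $u$, because $t^2-1\ge2\log t$. If $r(u)>1/d$, then (20) shows that (21) exceeds $\log n$ for large $n$, so (9) holds there too. Note that (9) has been obtained without any assumption on the limit of $\alpha_n$.

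By passing to subsequences we may suppose that $m(x)$, $\sigma(x)$ and $\mu_n$ converge. Since $r(u)\to0$, (10) holds, with $Q$ the limiting law of $m(x)+\sigma(x)\varepsilon$. If $\alpha>1$, then Lemma 6 and the last step of Lemma 3 give $\mu=\lim m(x)$, so that $\eta_1-\mu$ has the law of $\varepsilon\lim\sigma(x)$.

Let $\alpha>1$. Take $A_n=nEW/\sigma(x)$ if $\alpha<2$, and $A_n=nEW/s_n$ if $\alpha\ge2$. By Lemma 3, $A_n(m_n(x)-\bar m(x))$ has the limit described in (a). To find the size of $A_n$, apply Lemma 6 with bandwidths $a$ and $a/\sqrt2$. For finite $\alpha$ this gives

$$\log nEW=\tfrac d2\{\log(\alpha/e)+1/\alpha+o(1)\},\qquad\log nEW^2=\tfrac d2\{\log(\alpha/2e)+2/\alpha+o(1)\}.$$

If $\alpha>2$, then $s_n^2$ is of exact order $nEW^2$. If $\alpha=2$, then $1/C\le s_n^2\le CnEW^2=e^{o(d)}$. In every finite case, therefore,

$$\log A_n=d(J(\alpha)+o(1)).$$

If $\alpha=\infty$, then $A_n^2$ is of exact order $ng(x)(4\pi a^2)^{d/2}$, and $(\log A_n)/d\to\infty$.

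We compare this with the bias. We have $1/M\le|B|\le Cd$ and $a^2=\alpha_nr_n^2/d$. By (20),

$$\log(a^2|B|)=-d(2/\lambda+o(1))+\log\alpha_n.$$

Hence $A_na^2|B|$ tends to zero if $1<\alpha<\alpha^*$, and to infinity if $\alpha>\alpha^*$. With Lemma 6, this proves (a) and (b).

For (c), observe that $J(2)=\tfrac14\log(4/e)=2/\lambda^*$. If $\lambda<\lambda^*$, then $\alpha^*>2$, and (a) applies to any bandwidth with $2<\alpha<\alpha^*$.

Now let $\lambda>\lambda^*$, so that $\alpha^*<2$. Suppose that $A_n\to\infty$ and that $A_n(m_n(x)-m(x))$ is asymptotically standard normal. Pass to a subsequence along which $\alpha_n\to\alpha\in[0,\infty]$. The case $\alpha\ge2$ contradicts (b). The case $1\le\alpha<2$ contradicts Lemma 3, by convergence of types.

It remains to exclude $0\le\alpha<1$. With probability tending to $e^{-4}$, one $U_i$ is at most $1$ and all the others exceed $4$. By (9), the weights $W_j$ with $U_j>4$ have a sum of bounded expectation. So there is a constant $p_0>0$ such that, for large $n$, the largest ratio $W_i/\sum_jW_j$ is at least $p_0$ with probability at least $e^{-4}/2$.

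On this event, condition on all the $X_j$ and on all the errors except that of the observation with the largest ratio. Then $m_n(x)$ is an affine function of the remaining error, with slope at least $p_0/M$. Since $\varepsilon$ is not degenerate, $m_n(x)-m(x)$ does not tend to zero in probability. This contradicts $A_n\to\infty$, and Theorem 2 is proved. ∎
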